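# Wei–Yao–Liu Conjugate Gradient Methods for Vector Optimization: Convergence under Weaker Hypotheses and the Obstruction of Closed Geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yahaya, Kumam, Salisu and Timothy proved that $\liminf_k\|u(z_k)\|=0$, where $u$ is the steepest descent direction, for five Wei–Yao–Liu (WYL) conjugate gradient methods for vector optimization. We keep their strong Wolfe steps, descent directions and bounded level set. We remove the Lipschitz condition, the finite generation of the cone, the sufficient descent hypothesis and the built-in restart rule. The resulting theorem holds for $C^1$ objectives on every Hadamard manifold, and it also covers the nonnegative PRP, HS and LS methods. On these manifolds, the restart rule and a Lipschitz Jacobian give an $O(\varepsilon^{-3})$ iteration bound. The proofs rest on showing that a run which stays away from criticality traces a path of infinite length and finite total turning. Some geometric hypothesis is necessary. On every complete manifold of dimension at least two with a closed geodesic, and for every Armijo constant below $1/9$, we construct smooth objectives on which the WYL and nonnegative PRP methods fail.

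**Keywords:** Conjugate gradient method; Vector optimization; Wolfe conditions; Hadamard manifold; Closed geodesic.

**MSC:** 90C29; 90C52; 90C26; 53C22.

## 1. Introduction

Conjugate gradient (CG) methods need little storage and no preassigned weights, which makes them attractive for vector optimization problems (VOPs). Their convergence theory follows the scalar one, which we recall first.

Powell [13] showed that the Polak–Ribière–Polyak (PRP) method can cycle. Gilbert and Nocedal [6] restored convergence by truncating the PRP and Hestenes–Stiefel (HS) parameters at zero, assuming a sufficient descent condition (SDC). Dai et al. [3] showed how the strong Wolfe conditions can replace the SDC. Wei, Yao and Liu [16] introduced a variant of PRP that is nonnegative without truncation. Its HS and Liu–Storey (LS) versions and further modifications appear in [18, 19].

We consider the problem
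$$\text{Minimize}_Q\ F(z),\qquad z\in M, \tag{1.1}$$
where $F:M\to\mathbb R^m$ is $C^1$ and $Q\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior. We write $x\preccurlyeq_Q y$ if $y-x\in Q$. The domain $M$ is $\mathbb R^n$ or, more generally, a complete Riemannian manifold.

For $M=\mathbb R^n$, Lucambio Pérez and Prudente [11] extended the classical CG methods to (1.1), and the LS method was treated in [7]. Yahaya et al. [17] studied five methods, called WYL, WHS, WLS, WHS\* and WLS\*. Their Theorems 3.5–3.7, 3.9 and 3.11 give
$$\liminf_{k\to\infty}\|u(z_k)\|=0 \tag{1.2}$$
under the strong Wolfe conditions, for a finitely generated cone, a Lipschitz Jacobian and a bounded level set. Descent is assumed for WYL, and the SDC for WHS and WLS. All five methods restart whenever a certain sign test fails.

More recently, [12] proved (1.2) for the Fletcher–Reeves (FR) and Dai–Yuan (DY) methods and their hybrids, with general cones and unbounded level sets but with a Lipschitz Jacobian. A modified scalar method for non-Lipschitz gradients is given in [10]. On manifolds, the analysis in [2] covers the FR, DY and conjugate descent parameters. Sato [14] points out that the Riemannian PRP, HS and LS methods are not well understood, and analyzes hybrid versions of them. To our knowledge, it has not been determined when the Gilbert–Nocedal theorem survives on a manifold.

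Our results concern descent directions and strong Wolfe steps, computed with the exponential map and parallel transport.

1. If $M$ is a Hadamard manifold, for instance $\mathbb R^n$, and the level set is bounded, then (1.2) holds for all five methods and for PRP+, HS+ and LS+. No Lipschitz condition, finite generation, SDC or sign test is needed. We also give sufficient conditions on other manifolds (Theorem 3.7).
2. WHS\* satisfies (1.2) on every complete manifold, with no bounded level set, if one scalarization of $F$ is bounded below and the Jacobian is uniformly continuous (Theorem 3.9).
3. In the setting of item 1, the sign test yields an explicit iteration bound, which is $O(\varepsilon^{-3})$ for a Lipschitz Jacobian (Theorem 3.10).
4. If $\dim M\ge2$, $M$ has a closed geodesic and the Armijo constant is below $1/9$, then each of the six unstarred methods fails on some smooth scalar problem with compact level sets (Theorem 4.1). This includes every compact manifold of dimension at least two.

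Section 2 collects preliminaries. Section 3 states the algorithm and proves the convergence results. Section 4 constructs the counterexample, and Section 5 concludes.

## 2. Preliminaries

Throughout, $M$ is a smooth, connected, complete Riemannian manifold of finite dimension $n$, and $JF(z):T_zM\to\mathbb R^m$ is the differential of $F$. When $M=\mathbb R^n$, we have $\exp_z s=z+s$ and every parallel transport is the identity. A *complete geodesic* is a unit-speed geodesic defined on all of $\mathbb R$.

A *Hadamard manifold* is a complete, simply connected manifold of nonpositive curvature. On such a manifold every geodesic segment is minimizing. Moreover, for each $x$ the function $\psi=\frac12\operatorname{dist}(\cdot,x)^2$ is smooth, with $\|\nabla\psi\|=\operatorname{dist}(\cdot,x)$ and $\operatorname{Hess}\psi\ge I$. See [9] for the geometry used here.

Let $C$ be a compact set of unit vectors with $\operatorname{cone}(\operatorname{conv}C)=Q^*$, the positive polar cone of $Q$. The set $C$ may be infinite. Fix $e\in Q$ with $0<\langle p,e\rangle\le1$ for all $p\in C$. Define
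$$\phi(z,d)=\max_{p\in C}\langle p,JF(z)d\rangle,\qquad u(z)=\operatorname*{argmin}_{d\in T_zM}\Big\{\phi(z,d)+\tfrac12\|d\|^2\Big\}.$$
A vector $d$ is a *$Q$-descent direction* at $z$ if $\phi(z,d)<0$. The point $z$ is *$Q$-critical* if no such direction exists. The following facts involve only one tangent space, so their Euclidean proofs apply.

**Lemma 2.1** ([5]; see also [12, Section 2.1]). *The function $\phi(z,\cdot)$ is sublinear, $z$ is $Q$-critical if and only if $u(z)=0$, and*
$$\phi(z,u(z))=-\|u(z)\|^2,\qquad \phi(z,d)\ge-\|u(z)\|\,\|d\|. \tag{2.1}$$

Fix $0<\rho<\sigma<1$. Let $d$ be a $Q$-descent direction at $z$, and let $\gamma(t)=\exp_z(td)$. A step $\alpha>0$ satisfies the *strong Wolfe conditions* if
$$F(\gamma(\alpha))\preccurlyeq_Q F(z)+\rho\alpha\phi(z,d)e,\qquad |\phi(\gamma(\alpha),\dot\gamma(\alpha))|\le\sigma|\phi(z,d)|. \tag{2.2}$$
Such steps exist by the argument of [12, Proposition 2.3], which we repeat.

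**Lemma 2.2.** *Suppose that, for some $p\in C$, the function $\langle p,F\rangle$ is bounded below on $\{x: F(x)\preccurlyeq_Q F(z)\}$. Then there is a smallest $\alpha>0$ with $\phi(\gamma(\alpha),\dot\gamma(\alpha))=\sigma\phi(z,d)$. It satisfies (2.2), and $F\circ\gamma$ is $Q$-nonincreasing on $[0,\alpha]$.*

*Proof.* As long as $\phi(\gamma,\dot\gamma)\le\sigma\phi(z,d)$, every $p\in C$ satisfies
$$\tfrac{d}{dt}\langle p,F(\gamma(t))\rangle\le\sigma\phi(z,d)\le\rho\phi(z,d)\langle p,e\rangle<0.$$
The lower bound prevents this from holding for all $t>0$. Hence $\alpha$ exists by continuity, and integration gives the remaining claims. ∎

We close this section with a geometric lemma. The *turning* at a corner of a unit-speed curve is the norm of the difference between the outgoing and incoming velocities.

**Lemma 2.3.** *Let $\Gamma:[0,\infty)\to M$ be a unit-speed piecewise geodesic in a compact set $K$, with turnings $\theta_k$ satisfying $\sum\theta_k<\infty$. Then there are $t_i\to\infty$ and a complete geodesic $\gamma$ in $K$ such that $\Gamma(t_i+t)\to\gamma(t)$ for every $t\in\mathbb R$.*

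*Proof.* Embed $TM$ smoothly in a Euclidean space, and let $X$ be the geodesic vector field. The right velocity $V(t)$ of $\Gamma$ stays in a compact set. It solves $V'=X(V)$ between corners, and it jumps by at most $c_0\theta_k$ at the $k$th corner, for some constant $c_0$.

Choose $t_i\to\infty$ with $V(t_i)\to v$, and let $\gamma$ be the geodesic with $\dot\gamma(0)=v$. Fix $S>0$. Let $\Lambda$ be a Lipschitz constant of $X$ on a compact set containing all $V(t)$ and $\dot\gamma([-S,S])$. Gronwall's inequality gives
$$\sup_{|t|\le S}|V(t_i+t)-\dot\gamma(t)|\le \exp(\Lambda S)\Big(|V(t_i)-v|+c_0{\sum}'\theta_k\Big),$$
where $\sum'$ runs over the corners at times at least $t_i-S$. The right side tends to zero. ∎

## 3. Algorithm and Its Convergence Analysis

Let $z_1\in M$ and $\mathcal L=\{z: F(z)\preccurlyeq_Q F(z_1)\}$.

**Assumption 3.1.** For some $p_0\in C$, the function $\langle p_0,F\rangle$ is bounded below on $\mathcal L$. Moreover, for every $\eta>0$ there is $\delta(\eta)>0$ such that
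$$\|JF(z')P-JF(z)\|<\eta$$
whenever $z,z'\in\mathcal L$ and $P$ is the parallel transport along a geodesic from $z$ to $z'$ of length less than $\delta(\eta)$.

**Assumption 3.2.** The set $\mathcal L$ is bounded.

Assumption 3.2 implies Assumption 3.1. Indeed, $\mathcal L$ is then compact, and $(z,s)\mapsto\|JF(\exp_zs)P-JF(z)\|$ is continuous on $TM$ and vanishes at $s=0$.

**Algorithm 1.**

- **Step 0.** Choose $z_1$ and one of the rules for $\hat\beta$ listed below. Stop if $u(z_1)=0$. Otherwise set $d_1=u(z_1)$ and $k=1$.
- **Step 1.** Find $\alpha_k$ satisfying (2.2) at $(z_k,d_k)$. Set $z_{k+1}=\exp_{z_k}(\alpha_kd_k)$, and let $P_k$ be the parallel transport along this step.
- **Step 2.** Stop if $u(z_{k+1})=0$.
- **Step 3.** Choose $\beta_{k+1}\in[0,\hat\beta_{k+1}]$ such that
$$d_{k+1}=u(z_{k+1})+\beta_{k+1}P_kd_k \tag{3.1}$$
is a $Q$-descent direction. Increase $k$ by one and return to Step 1.

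To define the rules, write $u_k=u(z_k)$, $\nu_k=\|u_k\|$ and
$$a_k=-\phi(z_k,d_k),\qquad b_k=\phi(z_{k+1},P_kd_k),\qquad \chi_k=\phi(z_k,P_k^{-1}u_{k+1}).$$
Thus $a_k>0$ and $|b_k|\le\sigma a_k$. Each rule takes $\hat\beta_{k+1}$ to be a numerator divided by a denominator, as follows.

| Numerator | Denominator $\nu_k^2$ | Denominator $a_k+b_k$ | Denominator $a_k$ |
|---|---|---|---|
| $W_k=\nu_{k+1}^2+\frac{\nu_{k+1}}{\nu_k}\chi_k$ | WYL | WHS | WLS |
| $\max\{0,\ \nu_{k+1}^2-\frac{\nu_{k+1}}{\nu_k}\lvert\chi_k\rvert\}$ | | WHS\* | WLS\* |
| $\max\{0,\ \nu_{k+1}^2+\chi_k\}$ | PRP+ | HS+ | LS+ |

We say that WYL and PRP+ have *type I*, and for them we set $D_k=\nu_k^2$. The other six rules have *type II*, and for them we set $D_k=a_k$.

**Remark 3.3.** The choice $\beta_{k+1}=0$ is always admissible. By sublinearity,
$$a_{k+1}\ge\nu_{k+1}^2-\beta_{k+1}b_k\ge\nu_{k+1}^2-\sigma\beta_{k+1}a_k. \tag{3.2}$$
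The steps of Lemma 2.2 have $b_k<0$, so with these steps $\beta_{k+1}=\hat\beta_{k+1}$ is always admissible too.

A run *uses the sign test* if $\beta_{k+1}=0$ whenever $\chi_k\le0$. The methods of [17] are runs in $\mathbb R^n$ that use the sign test and otherwise take $\beta_{k+1}=\hat\beta_{k+1}$. The test is restrictive. For scalar problems with exact line searches, $d_k=u_k$ implies $\chi_k=b_k=0$, so the test reduces all five methods to steepest descent.

In asymptotic statements we assume that the algorithm does not stop. Put
$$v_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\alpha_k\|d_k\|,\qquad h_k=\frac{a_k}{\|d_k\|},\qquad w_k=\frac{\nu_k^2}{\|d_k\|},$$
$$\theta_k=\|v_{k+1}-P_kv_k\|,\qquad \mu_k=\|JF(z_{k+1})P_k-JF(z_k)\|.$$
Let $\Gamma$ be the unit-speed path formed by the successive steps. Its pieces have lengths $\ell_k$, and its turnings are $\theta_k$.

**Lemma 3.4.** *We have $\chi_k\le\nu_{k+1}(\mu_k-\nu_{k+1})$. Moreover, each of the eight rules satisfies*
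$$0\le\hat\beta_{k+1}\le\omega_k\frac{\nu_{k+1}^2}{D_k},\qquad\text{where}\quad\omega_k=\frac{2\mu_k}{(1-\sigma)\min\{\nu_k,\nu_{k+1}\}}. \tag{3.3}$$

*Proof.* Since $C$ consists of unit vectors,
$$|\phi(z_{k+1},P_kd)-\phi(z_k,d)|\le\mu_k\|d\|. \tag{3.4}$$
Taking $d=P_k^{-1}u_{k+1}$ and using (2.1) gives
$$-\nu_k\nu_{k+1}\le\chi_k\le\nu_{k+1}(\mu_k-\nu_{k+1}).$$
Taking $d=u_k$ gives $\nu_k-\nu_{k+1}\le\mu_k$ (compare [15]). Hence
$$0\le W_k\le\frac{\nu_{k+1}^2}{\nu_k}(\nu_k-\nu_{k+1}+\mu_k)\le\frac{2\mu_k\nu_{k+1}^2}{\nu_k}.$$
The second numerator is at most $W_k$, and the third is at most $\mu_k\nu_{k+1}$. Finally, $a_k+b_k\ge(1-\sigma)a_k$. ∎

Part (b) of the next lemma is the estimate of Gilbert and Nocedal [6]. Part (c) adapts the use of two consecutive steps in [3].

**Lemma 3.5.** *Let Assumption 3.1 hold, and set*
$$B=\frac{\langle p_0,F(z_1)\rangle-\inf_{\mathcal L}\langle p_0,F\rangle}{\rho\langle p_0,e\rangle}.$$

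*(a) We have $\sum_kh_k\ell_k\le B$, $\ \mu_k\ge(1-\sigma)h_k$, and $h_k\to0$.*

*(b) We have $\theta_k\le2w_{k+1}/\nu_{k+1}$.*

*(c) If $h_k\le\nu_{k+1}/2$, then $w_{k+1}\le2(h_k+h_{k+1})$. In all cases, $\theta_k\le4(h_k+h_{k+1})/\nu_{k+1}$.*

*Proof.* (a) Since $\alpha_ka_k=h_k\ell_k$, summing the first condition in (2.2) gives the first claim. By (2.2) and (3.4),
$$(1-\sigma)a_k\le a_k+b_k\le\mu_k\|d_k\|,$$
which is the second claim. Consequently $h_k\ge\eta$ implies $h_k\ell_k\ge\eta\,\delta((1-\sigma)\eta)$. For each $\eta>0$ this can happen only finitely often.

(b) Write $v_{k+1}=r+\lambda P_kv_k$ with $r=u_{k+1}/\|d_{k+1}\|$ and $\lambda\ge0$. Both $v_{k+1}$ and $P_kv_k$ are unit vectors, so $|1-\lambda|\le\|r\|$. Thus $\theta_k\le2\|r\|$.

(c) By (3.1), $\beta_{k+1}\|d_k\|\le\|d_{k+1}\|+\nu_{k+1}$. Inserting this in (3.2) yields
$$\nu_{k+1}^2\le(h_k+h_{k+1})\|d_{k+1}\|+h_k\nu_{k+1}.$$
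If $h_k\le\nu_{k+1}/2$, the bound on $w_{k+1}$ follows, and (b) then gives the bound on $\theta_k$. Otherwise the bound on $\theta_k$ follows from $\theta_k\le2$. ∎

The argument of [6] shows that the turnings of a failing run are square summable. The next theorem shows that they are summable.

**Theorem 3.6.** *Consider Algorithm 1 with a rule of type I under Assumption 3.2, or a rule of type II under Assumption 3.1. If (1.2) fails, then*
$$\sum_k\ell_k=\infty\qquad\text{and}\qquad\sum_k\theta_k<\infty.$$
*For type II we also have $\sum_kh_k<\infty$.*

*Proof.* If (1.2) fails, there is $\varepsilon>0$ with $\nu_k\ge\varepsilon$ for all $k$. Lemma 3.5(a) and (c) give $h_k\to0$ and $w_k\to0$. Choose $k_0$ so that $h_k,w_k\le\varepsilon/2$ for $k\ge k_0$, and consider only such $k$. By (3.1) and (3.3),
$$\frac1{w_{k+1}}\le\frac1\varepsilon+\omega_k\frac{\|d_k\|}{D_k}\le\frac1{2w_{k+1}}+\omega_k\frac{\|d_k\|}{D_k}.$$
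Therefore
$$\frac{D_k}{\|d_k\|}\le2\omega_kw_{k+1}. \tag{3.5}$$

*Type II.* The left side of (3.5) is $h_k$. By Assumption 3.1, there is $\delta>0$ such that $\ell_k<\delta$ implies $\omega_k\le1/8$. For such $k$, (3.2) and (3.3) give $a_{k+1}\ge\nu_{k+1}^2/2$, that is, $w_{k+1}\le2h_{k+1}$. Then (3.5) gives
$$h_k\le\tfrac12h_{k+1}\qquad\text{if }\ell_k<\delta. \tag{3.6}$$
Hence, for every $k\ge k_0$,
$$h_k\le\tfrac12h_{k+1}+h_k\ell_k/\delta.$$
Summing, we obtain $\sum_{k=k_0}^Nh_k\le h_{N+1}+2B/\delta$. Thus $\sum h_k<\infty$, and Lemma 3.5(c) gives $\sum\theta_k<\infty$. Since $0<h_k\to0$, the inequality in (3.6) fails infinitely often. So $\ell_k\ge\delta$ infinitely often.

*Type I.* The left side of (3.5) is $w_k$. Since $JF$ is bounded on $\mathcal L$, there is $\Omega>0$ with $\omega_k\le\Omega$ for all $k$. Choose $\delta>0$ such that $\ell_k<\delta$ implies $\omega_k\le1/(8\Omega)$. Two applications of (3.5) give
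$$w_k\le4\omega_k\omega_{k+1}w_{k+2}\le\tfrac12w_{k+2}\qquad\text{if }\min\{\ell_k,\ell_{k+1}\}<\delta. \tag{3.7}$$
If both steps have length at least $\delta$, we use instead (3.5) and Lemma 3.5(c), which give $w_k\le4\Omega(h_k+h_{k+1})$. In either case,
$$w_k\le\tfrac12w_{k+2}+\frac{4\Omega}{\delta}(h_k\ell_k+h_{k+1}\ell_{k+1}).$$
Summing, we obtain $\sum_{k=k_0}^Nw_k\le w_{N+1}+w_{N+2}+16\Omega B/\delta$. Lemma 3.5(b) now gives $\sum\theta_k<\infty$. Since $0<w_k\to0$, the inequality $w_k\le w_{k+2}/2$ fails infinitely often. By (3.7), $\ell_k\ge\delta$ infinitely often. ∎

We can now prove the main convergence theorem.

**Theorem 3.7.** *Let Assumption 3.2 hold, and consider Algorithm 1 with any of the eight rules. Then $\liminf_k\|u(z_k)\|=0$ in each of the following cases.*

*(a) $M$ is a Hadamard manifold, for instance $M=\mathbb R^n$.*

*(b) The path $\Gamma$ lies in a compact set that contains no complete geodesic. This holds if $\sup_k\ell_k<\infty$ and $M$ has no bounded complete geodesic.*

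*(c) $F$ is $Q$-nonincreasing along $\Gamma$, as it is for the steps of Lemma 2.2, and $F$ is not constant on any complete geodesic contained in $\mathcal L$.*

*Proof.* Suppose that (1.2) fails. By Theorem 3.6, the path $\Gamma$ has infinite length and summable turnings.

In case (b), this contradicts Lemma 2.3. For the second sentence of (b), note that $\Gamma$ stays within distance $\sup_k\ell_k$ of the compact set $\mathcal L$.

In case (a), geodesics are minimizing. Hence $\ell_k\le\operatorname{diam}\mathcal L$ and no complete geodesic is bounded, so (b) applies.

In case (c), $\Gamma$ lies in $\mathcal L$. For each $p\in C$, the function $\langle p,F\circ\Gamma\rangle$ is monotone and bounded, so it converges. Since $Q$ is pointed, $C$ spans $\mathbb R^m$, and so $F\circ\Gamma$ converges. Therefore $F$ is constant on the geodesic given by Lemma 2.3, a contradiction. ∎

Case (a) contains Theorems 3.5–3.7, 3.9 and 3.11 of [17].

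**Remark 3.8.** The condition that $F$ is constant on no geodesic is generic in the following sense. Embed $M$ smoothly in $\mathbb R^s$, let the first component $F_1$ be smooth, and let $\mathcal P$ be the space of polynomials on $\mathbb R^s$ of degree at most $2n$. Then, for almost every $\pi\in\mathcal P$, the function $F_1+\pi$ is constant on no complete geodesic.

To see this, map a unit tangent vector $v$ and a polynomial $\pi$ to the derivatives of orders $1,\dots,2n$ of $(F_1+\pi)(\exp tv)$ at $t=0$. This map is a submersion, as one sees by varying $\pi$ by powers of an affine function that vanishes at the base point and has nonzero derivative along $v$. Its zero set has dimension $\dim\mathcal P-1$, so the projection of that set to $\mathcal P$ has measure zero.

For WHS\*, neither boundedness of $\mathcal L$ nor a geometric hypothesis is needed. We combine Theorem 3.6 with a recursion of Dai–Yuan type [4].

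**Theorem 3.9.** *Let $M$ be any complete manifold and let Assumption 3.1 hold. For the rule WHS\*, every $\beta_{k+1}\in[0,\hat\beta_{k+1}]$ is admissible in Step 3, and $\liminf_k\|u(z_k)\|=0$.*

*Proof.* We have $\beta_{k+1}(a_k+b_k)\le\nu_{k+1}^2$, so (3.2) gives $a_{k+1}\ge\beta_{k+1}a_k$. Substituting this back into (3.2) gives $a_{k+1}\ge\nu_{k+1}^2/(1+\sigma)$, as in [17, Lemma 3.8]. This proves admissibility. Moreover,
$$\frac1{h_{k+1}}\le\frac{\nu_{k+1}+\beta_{k+1}\|d_k\|}{a_{k+1}}\le\frac2{\nu_{k+1}}+\frac1{h_k}.$$
If $\nu_k\ge\varepsilon>0$ for all $k$, then $h_1=\nu_1$ and induction give $h_k\ge\varepsilon/(2k)$. Thus $\sum h_k=\infty$, contrary to Theorem 3.6. ∎

Finally, we bound the number of iterations for runs that use the sign test.

**Theorem 3.10.** *Let $M$ be a Hadamard manifold, let Assumption 3.2 hold, and put $R=\max_{z\in\mathcal L}\operatorname{dist}(z,z_1)$. Consider a run of Algorithm 1 that uses the sign test. If $\|u(z_k)\|\ge\varepsilon>0$ for $k=1,\dots,N$, then*
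$$N\le\frac{26RB}{\varepsilon\,\delta((1-\sigma)\varepsilon)^2}.$$
*In particular, if $JF$ is $L$-Lipschitz, so that one may take $\delta(\eta)=\eta/L$, then*
$$N\le\frac{26RBL^2}{(1-\sigma)^2\varepsilon^3}.$$

*Proof.* Put $\delta=\delta((1-\sigma)\varepsilon)$ and $H=B/(\varepsilon\delta)$. Call an index $k\le N$ *long* if $\ell_k\ge\delta$, *short* otherwise, and a *restart* if $d_k=u_k$.

At a restart, $h_k=\nu_k\ge\varepsilon$. By Lemma 3.5(a), every restart is long and there are at most $H$ restarts. Since $k=1$ is a restart, $H\ge1$.

If $k<N$ and $k+1$ is not a restart, then $\chi_k>0$. Lemma 3.4 gives $\mu_k>\nu_{k+1}\ge\varepsilon$, so $k$ is long. We may therefore send each short $k<N$ to the restart $k+1$, and send $N$, if it is short, to the restart $1$. This map is injective. Hence at most $H$ indices are short, and at least $N/2$ are long.

By Lemma 3.5(a) and (c), the corners between two long steps have total turning at most $8H$. There are at most $2H$ other corners, each with turning at most $2$. Thus $\sum_{k<N}\theta_k\le12H$.

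We now bound length by turning, following Chakerian's integration by parts [1]. For $\psi=\frac12\operatorname{dist}(\cdot,z_1)^2$, the inequality $\operatorname{Hess}\psi\ge I$ gives
$$\ell_k\le\langle\nabla\psi(z_{k+1}),P_kv_k\rangle-\langle\nabla\psi(z_k),v_k\rangle.$$
Sum over $k\le N$, using $\nabla\psi(z_1)=0$ and $\|\nabla\psi(z_k)\|\le R$. This yields
$$\frac{N\delta}2\le\sum_{k\le N}\ell_k\le R\Big(1+\sum_{k<N}\theta_k\Big)\le13RH.\qquad∎$$

## 4. A Counterexample

This section shows that Theorem 3.7(a) does not extend to manifolds with a closed geodesic. We take $m=1$, $Q=\mathbb R_+$ and $e=1$, and we write $F=f$, so that $u=-\nabla f$. As in Powell's example [13], the iterates approach a cycle. Here, however, all conjugate parameters are positive, and the cycle closes because the geodesic does.

We use the following case of the strong stable manifold theorem [8]. Let $\Phi$ be a smooth local diffeomorphism with a fixed point. Suppose that its derivative there has a simple eigenvalue $\lambda\in(0,1)$, and that all other eigenvalues have modulus greater than $\lambda$. Then there is a forward invariant $C^1$ curve through the fixed point, tangent to the $\lambda$-eigenline, on which all orbits converge to the fixed point.

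**Theorem 4.1.** *Suppose that $\dim M\ge2$ and $M$ has a closed geodesic. Let $0<\rho<1/9$, $\rho<\sigma<1$ and $\bar\ell>0$. Take any of the six unstarred rules without the sign test, or WYL, WHS or WLS with the sign test. Then there are a $C^\infty$ function $f:M\to\mathbb R$ with compact sublevel sets and a run of Algorithm 1 such that*
$$\beta_{k+1}=\hat\beta_{k+1}>0,\qquad a_k\ge\tfrac12\nu_k^2\qquad\text{for all }k,\qquad\text{and}\qquad\|\nabla f(z_k)\|\to1.$$
*Moreover, for some $\ell'\le\bar\ell$, all steps have length at most $\ell'$. Each of them minimizes $f$ among the steps of length at most $\ell'$ in its direction, except for the first step when the sign test is used.*

*Proof.* **Step 1: the function.** Let $\gamma$ be a unit-speed closed geodesic with least period $T$. Its normal bundle has positive rank, so there is a smooth unit normal field $E$ with $E(t+T)=\varsigma E(t)$, where $\varsigma=\pm1$. Let $N$ be a large integer with $(-1)^N=\varsigma$, and set
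$$\ell=T/N,\qquad t_j=t_0+j\ell,\qquad x_j=\gamma(t_j),\qquad g_j=(-1)^jE(t_j).$$
Both $x_j$ and $g_j$ are $N$-periodic. Since $\gamma$ has finitely many self-intersection points, we can choose $t_0$ so that no $x_j$ is one of them. Put $\bar x=\gamma(t_0-3\ell/4)$.

Near $x_j$, define
$$f(\exp_{x_j}s)=\langle g_j,s\rangle+\tfrac12\|s\|^2.$$
Using cutoff functions with small disjoint supports, glue these functions to a smooth proper function that is at least $1$ everywhere and equals $1$ near $\bar x$. The resulting $f$ has compact sublevel sets, equals $1$ near $\bar x$, and satisfies $\nabla f(x_j)=g_j$. Also, $f(\gamma(t))=\frac12(t-t_j)^2$ near $t_j$, and $f\circ\gamma$ is positive except at the $t_j$.

**Step 2: the iteration as a smooth map.** Let $\Sigma_j$ be the set of unit tangent vectors $(z,v)$ near $\dot\gamma(t_j)$ with $\langle\nabla f(z),v\rangle=0$. Since $(f\circ\gamma)''(t_j)=1$, it is a hypersurface in the unit tangent bundle, transverse to the geodesic flow.

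Let $(z,v,\tau)\in\Sigma_j\times\mathbb R$, with $\tau$ small. Put
$$\nu=\|\nabla f(z)\|,\qquad V=v-\tau\nabla f(z)/\nu^2.$$
For $\tau>0$, this state represents the point $z$ together with the direction
$$d=\nu^2V/\tau=-\nabla f(z)+\nu^2v/\tau,$$
for which $a=\nu^2$ and $h=\tau/\|V\|$.

Follow the geodesic with initial velocity $V/\|V\|$ until it meets $\Sigma_{j+1}$, at a time near $\ell$, in a vector $(z^+,v^+)$. This step has $b=0$, so all three denominators equal $\nu^2$. Put $\nu^+=\|\nabla f(z^+)\|$ and $\chi=-\langle P\nabla f(z),\nabla f(z^+)\rangle$. Then $\hat\beta=\kappa(\nu^+)^2/\nu^2$, where
$$\kappa=1+\frac{\chi}{\nu\nu^+}\quad\text{(WYL, WHS, WLS)},\qquad \kappa=1+\frac{\chi}{(\nu^+)^2}\quad\text{(PRP+, HS+, LS+)}.$$
At the state $o_j=(x_j,\dot\gamma(t_j),0)$, both expressions equal
$$\kappa_j=1+\langle PE(t_j),E(t_{j+1})\rangle,$$
which tends to $2$ uniformly in $j$ as $N\to\infty$. For large $N$ we thus have $\chi>0$ near $o_j$, so neither the truncation nor the sign test intervenes. One iteration is therefore the map
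$$\Phi_j(z,v,\tau)=\Big(z^+,\,v^+,\,\frac{\tau}{\kappa\|V\|}\Big).$$
It is smooth near $o_j$, preserves the sign of $\tau$, and sends $o_j$ to $o_{j+1}$.

**Step 3: an orbit converging to the cycle.** Working modulo the flow direction, identify the tangent vectors to $\Sigma_j$ at $\dot\gamma(t_j)$ with the data $(Y,Y')$ of normal Jacobi fields at $t_j$. Use the coordinates $\xi=(Y/\ell,Y')$. Let $A_j$ be the solution operator of the Jacobi equation from $t_j$ to $t_{j+1}$ in these coordinates. Then
$$D\Phi_j(o_j)(\xi,\tau)=\big(A_j(\xi-\tau(0,g_j)),\ \tau/\kappa_j\big).$$
In a parallel orthonormal frame along the step,
$$A_j=A+O(\ell^2),\qquad A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad\|A^{-1}\|=\frac{1+\sqrt5}2,$$
uniformly in $j$. For large $N$ we have $\|A_j^{-1}\|\le1.7$ and $\kappa_j\ge1.9$.

The derivative of $\Phi=\Phi_{N-1}\circ\dots\circ\Phi_0$ at $o_0$ is block triangular. One diagonal block is $A_{N-1}\cdots A_0$, whose eigenvalues have modulus at least $1.7^{-N}$. The other is the number $\lambda=\prod_{j=0}^{N-1}\kappa_j^{-1}\le1.9^{-N}$. Hence the strong stable manifold theorem applies, and the $\lambda$-eigenvector has a nonzero $\tau$-component.

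We obtain an infinite orbit of the maps $\Phi_j$ with $0<\tau_i\to0$. In local coordinates, its $i$th state is
$$o_i+\tau_i(\xi_i,1)+o(\tau_i), \tag{4.1}$$
where the sequence $\xi_j$ is $N$-periodic and satisfies
$$\xi_j=(0,g_j)+\kappa_j^{-1}A_j^{-1}\xi_{j+1}. \tag{4.2}$$
Let $y_i\in M$ be the base point of the $i$th state. Then $\|\nabla f(y_i)\|\to1$.

**Step 4: the line search conditions.** Iterating (4.2) expresses $\xi_j$ as a series whose $r$th term has norm at most $(17/19)^r$. As $N\to\infty$, that term differs by $o(1)$, uniformly in $j$, from
$$(-\tfrac12)^rA^{-r}(0,g_j)=(-\tfrac12)^r(-rg_j,\ g_j).$$
Summing over $r\ge0$ gives $\xi_j=(\frac29g_j,\frac23g_j)+o(1)$.

Let $c_j$ be the inner product of $g_j$ with the first component of $\xi_j$. Then $c_j-c_{j+1}/\kappa_j\to1/9$, uniformly in $j$. Now fix $N$ so large that
$$\min_j\,(c_j-c_{j+1}/\kappa_j)>\rho\qquad\text{and}\qquad\ell':=3\ell/2\le\bar\ell.$$

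By (4.1), $f(y_i)=c_i\ell\tau_i+o(\tau_i)$ as $i\to\infty$. The step from $y_i$ has $\alpha a=\ell\tau_i+o(\tau_i)$, and $\tau_{i+1}=\tau_i/\kappa_i+o(\tau_i)$. Therefore
$$\liminf_{i\to\infty}\frac{f(y_i)-f(y_{i+1})}{\alpha a}>\rho. \tag{4.3}$$
Since $b=0$, all sufficiently late steps satisfy (2.2).

These steps are also minimizing. For large $i$, the restriction of $f$ to the unit-speed search geodesic is $C^2$-close on $[0,\ell']$ to $f(\gamma(t_i+t))$. The latter function is positive except for nondegenerate zeros at $t=0$ and $t=\ell$. Near $t=0$, the restriction is at least
$$f(y_i)-ht+t^2/4\ge f(y_i)-h^2,$$
and this exceeds $f(y_{i+1})$ by (4.3), because $h\le\tau_i\to0$. Near $t=\ell$, its unique minimizer is $y_{i+1}$. Elsewhere it is bounded below by a positive constant, while $f(y_{i+1})\to0$.

**Step 5: the initial step.** It remains to reach this orbit from a steepest descent direction. Take a large multiple $i$ of $N$, and let $(z_2,d_2),(z_3,d_3),\dots$ be the states with indices $i,i+1,\dots$. Put $c=1/(1+\sigma)$ if the sign test is used, and $c=1$ otherwise.

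We first arrange that $a_2=c\nu_2^2$ without changing $(z_3,d_3)$. Nothing is needed if $c=1$. If $c<1$, there are two cases.

- For WHS and WLS, replace $d_2$ by $cd_2$. This leaves $\hat\beta_3P_2d_2$ unchanged.
- For WYL, slide $z_2$ forward along its search geodesic. Keep $d_2$ tangent to the geodesic, and scale it so that $\kappa\|d_2\|/\nu_2^2$ stays constant. Then $d_3$ is unchanged. The ratio $a_2/\nu_2^2$ varies continuously from $1$ to $0$ as $z_2$ moves a distance $O(\tau_i)$ to the nearby local minimizer on the geodesic. Stop where the ratio equals $c$. This lowers $f(z_2)$ by $O(\tau_i^2)$ and does not increase $h_2\ell_2$, so the conclusions of Step 4 persist.

Put $Z=d_2+\nabla f(z_2)$, so that $\langle\nabla f(z_2),Z\rangle=(1-c)\nu_2^2$. As $i\to\infty$, we have $\|Z\|\to\infty$ and $Z/\|Z\|\to\dot\gamma(t_0)$. Hence
$$z_1:=\exp_{z_2}\big(-\tfrac34\ell\,Z/\|Z\|\big)\to\bar x.$$
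Let $v_1$ be the unit velocity at $z_1$ of this geodesic, directed towards $z_2$. Set $\kappa'=1+(1-c)\nu_2/\|Z\|$ and
$$\nu_1=\frac{(\kappa'-1+c)\nu_2^2}{\|Z\|}\quad\text{for WHS and HS+},\qquad \nu_1=\frac{\kappa'\nu_2^2}{\|Z\|}\quad\text{otherwise}.$$
Add to $f$ a smooth function of size $O(\nu_1)$, supported in a fixed neighborhood of $\bar x$ where $f=1$, so that $\nabla f(z_1)=-\nu_1v_1$. For large $i$ we still have $f\ge1/2$ on that neighborhood, so the later steps are unaffected.

The step from $z_1$ to $z_2$ along $d_1=\nu_1v_1$ has
$$a_1=\nu_1^2,\qquad b_1=\chi_1=(1-c)\nu_1\nu_2^2/\|Z\|.$$
The numerator of $\hat\beta_2$ is $\kappa'\nu_2^2$. Our choice of $\nu_1$ gives $\hat\beta_2\nu_1=\|Z\|$, so $\hat\beta_2P_1d_1=Z$ and (3.1) produces $d_2$.

Furthermore, $0\le b_1/a_1\le(1-c)/c\le\sigma$, and $\chi_1>0$ when the sign test is used. The Armijo condition holds for large $i$, since $f(z_1)\ge1/2$ while $f(z_2)$ and $\alpha_1a_1$ tend to zero. If $c=1$, then $b_1=0$, and the first step is minimizing by the argument of Step 4. ∎

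By the Lyusternik–Fet theorem [9], every compact manifold has a closed geodesic. So Theorem 4.1 applies to all spheres, Stiefel manifolds and Grassmannians of dimension at least two. For symmetric spaces, our positive and negative results match.

**Corollary 4.2.** *Let $M$ be a Riemannian symmetric space of dimension at least two, let $\rho<1/9$, and fix an unstarred rule. Then (1.2) holds for every problem satisfying Assumption 3.2 and every infinite run of Algorithm 1 if and only if $M$ is a Hadamard manifold.*

*Proof.* By Theorems 3.7(a) and 4.1, it suffices to find a closed geodesic when $M$ is not Hadamard. If $M$ is simply connected, its decomposition into factors of Euclidean, noncompact and compact type has a nontrivial compact factor, which contains a closed geodesic. Otherwise $M$ contains a nonconstant geodesic loop $\gamma$. For each Killing field $X$, the quantity $\langle X,\dot\gamma\rangle$ is constant. Killing fields span every tangent space, so the initial and final velocities of the loop agree. ∎

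**Remark 4.3.** Lifting the example on a flat torus to $\mathbb R^2$ gives a smooth periodic function, which satisfies Assumption 3.1, together with a failing run. Thus, for $\rho<1/9$, Theorem 3.9 does not extend to the unstarred rules even in Euclidean space.

## 5. Conclusion

With strong Wolfe steps, descent directions and a bounded level set, the five WYL methods satisfy (1.2) for every $C^1$ vector objective on a Hadamard manifold. In $\mathbb R^n$, this removes the Lipschitz, finite generation and sufficient descent hypotheses of [17], as well as the sign test. When the sign test is kept, there is an explicit iteration bound. In dimension at least two and for $\rho<1/9$, a closed geodesic makes the unstarred methods fail on suitable smooth objectives, whereas WHS\* converges on every complete manifold under Assumption 3.1.

We have not decided whether WLS\* can fail on a compact manifold, or what happens on manifolds that have bounded complete geodesics but no closed ones. General retractions and vector transports are also not treated.
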